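# Calibrating the Algorithmic Convergence of Randomized Ensembles: The Out-of-Bag Setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error of a finite regression ensemble differs from that of the infinite ensemble by a random gap, whose quantiles determine how many trees are needed. Can these quantiles be learned from one run, using only the training data? The existing bootstrap guarantee assumes that the test distribution is known, and it covers neither out-of-bag evaluation nor extrapolation. We give an out-of-bag method with a non-asymptotic, two-sided coverage bound. The bound holds for arbitrary bounded base learners and is uniform over all larger ensemble sizes. Under Lyapunov-type moment conditions, the method is consistent whenever the variance of the gap is large compared with an explicit three-term threshold. Minimax lower bounds show that each term is necessary. In particular, for this problem, $n$ out-of-bag observations from $m$ trees are worth $n/\log m$ independent test points, and in the worst case no more. We also show that the previously recommended bias-corrected extrapolation is inconsistent: in the non-degenerate case, its nominal 90% bound has limiting coverage 78%.

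*Keywords:* random forests, bagging, out-of-bag samples, U-statistics, minimax lower bounds.

## 1. Introduction

Bagging and random forests (Breiman, 1996, 2001) average many randomized predictors, and their users must decide when to stop adding more. Lopes, Wu and Lee (2020), hereafter LWL, formulated this decision as the problem of estimating the quantiles of the gap between the errors of a finite and an infinite ensemble. They proved that a bootstrap solves the problem when the distribution of test points is known. In practice, the only available substitute for that distribution is usually the data on which the ensemble was trained.

The aim of this paper is to determine when the problem can be solved from that data alone, and to solve it in those cases.

### 1.1. Background and setup

Let $\mathcal D=(Z_1,\dots,Z_n)$ consist of i.i.d. pairs $Z_j=(X_j,Y_j)$ from an unknown distribution $\nu$ on $\mathcal X\times\mathbb R$. The space $\mathcal X$ is arbitrary, and $[n]=\{1,\dots,n\}$.

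**Randomized regression ensembles.** Let $\xi_1,\xi_2,\dots$ be i.i.d. and independent of $\mathcal D$. Each $\xi_i=(I_i,s_i)$ consists of a finite sequence $I_i$ of indices in $[n]$, called the bag, and an independent seed $s_i$. A measurable base learner $\varphi$ produces
$$T_i(x)=\varphi\big(x;(Z_j)_{j\in I_i},s_i\big).$$
We call the $T_i$ trees, although no tree structure is assumed. The set of indices occurring in $I_i$ is $S_i$, and the remaining points are out-of-bag (OOB) for $T_i$. We write $\mathbb E_\xi$ for expectation given $\mathcal D$, and put $\vartheta=\mathbb E_\xi T_1$ and $\bar T_t=t^{-1}\sum_{i\le t}T_i$.

**Algorithmic convergence.** The convergence gap is
$$G_t=\int(y-\bar T_t(x))^2\,d\nu-\int(y-\vartheta(x))^2\,d\nu ,$$
and $F_t$ denotes its distribution function given $\mathcal D$. With the inner product of $L_2(\nu)$, define
$$b=\vartheta-y,\qquad U_i=T_i-\vartheta,\qquad \zeta_i=2\langle b,U_i\rangle,\qquad K_{ij}=\langle U_i,U_j\rangle .$$
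Then
$$G_t=\frac1t\sum_{i\le t}\zeta_i+\frac1{t^2}\sum_{i,j\le t}K_{ij}.\tag{1.1}$$
Let $\Sigma=\mathbb E_\xi[U_1\otimes U_1]$ be the covariance operator of a tree, and put
$$v=\operatorname{tr}\Sigma,\qquad \sigma^2=4\langle b,\Sigma b\rangle,\qquad f^2=\operatorname{tr}\Sigma^2,\qquad w_t=\sigma^2+\frac{2f^2}{t}.$$
All four quantities depend on $\mathcal D$. The gap has conditional mean $v/t$, and the leading part of its conditional variance is $w_t/t$.

**The problem to be solved.** Having trained $m$ trees, we want to estimate the $(1-\alpha)$-quantile of $F_t$ for every $t\ge m$. There are two obstacles. First, $\zeta_i$ averages over all the leaves of a tree, so $\sigma^2$ can be as small as $1/n$ (Section 5). This is the order of the error made by replacing $\nu$ with an empirical distribution. Second, each observation is used to train a constant fraction of the trees, so OOB evaluations of different trees are dependent.

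### 1.2. Related work and contributions

Scornet (2016) bounded the expected gap for random forests. Lopes (2019) introduced the bootstrap approach in classification, and LWL developed it in regression. The theorem of LWL concerns a bootstrap that evaluates integrals against $\nu$ exactly. Their OOB implementation and extrapolation rule are supported by experiments. Porvatov, Dukhovny and Lange (2026) review other practical rules.

The closest guarantee for a computable method is due to Du, Patil, Roeder and Kuchibhotla (2024). They evaluate pairs of trees on their common OOB points and extrapolate the risk to all ensemble sizes. Their error bound is of order $n^{-1/2}\log n$ at best, which does not resolve the fluctuations of $G_t$. They also note that the statistical properties of the extrapolation in LWL are unknown. Assumption-free stability of bagging was established by Soloff, Barber and Willett (2024); see also Barber and Samworth (2026).

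**Contributions.** Theorem 3.1 is, to our knowledge, the first calibration guarantee for the quantiles of $G_t$ that uses only the training data, and the first to cover their extrapolation. Theorem 3.2 shows that its threshold for consistency cannot be improved by any method. Proposition 4.1 shows that the rule recommended in LWL can undercover, even with unlimited data and trees.

The main tool is an exact expansion for OOB U-statistics (Lemma B.1). It shows that they behave like U-statistics on an independent test set, up to a logarithmic factor. The lower bound shows that this factor is a real cost of reusing the training data.

Several ingredients are borrowed. Evaluation on common OOB points extends the device of Du et al. Deleting diagonal terms and applying a martingale limit theorem follow Hall (1984) and Chen and Qin (2010). It is known that bagging damps high-order Hoeffding components (Su et al., 2026; see also Buja and Stuetzle, 2006). Our sparse mixtures follow Ingster (1997). The example in Theorem 3.2(c) is the classical squared mean (Babu, 1984; Chen and Fang, 2019).

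**Outline.** Section 2 gives the method and Section 3 the main results. Section 4 discusses cost and extrapolation, and Section 5 works out an example. Proofs follow the references.

## 2. Methodology

Fix $\alpha\in(0,1/2)$ and let $z_\alpha=\Phi^{-1}(1-\alpha)$. For four trees, define
$$a=(T_1-T_2)(T_3-y),\qquad a'=(T_1-T_2)(T_4-y),\qquad g=(T_1-T_2)(T_3-T_4),$$
and write $\nu a=\int a\,d\nu$. Conditional independence of the trees gives
$$v=\tfrac12\mathbb E_\xi\,\nu(T_1-T_2)^2,\qquad \sigma^2=2\,\mathbb E_\xi[(\nu a)(\nu a')],\qquad f^2=\tfrac14\mathbb E_\xi(\nu g)^2.\tag{2.1}$$

The points in $O=[n]\setminus(S_1\cup\dots\cup S_4)$ form a test set for these four trees. For a function $H$ of $k\in\{1,2\}$ observations, let $\operatorname{av}(H)$ be the average of $H(Z_{j_1},\dots,Z_{j_k})$ over ordered tuples of *distinct* indices in $O$. Set $\operatorname{av}(H)=0$ if $|O|<2$. Also write $(a\otimes a')(z,z')=a(z)a'(z')$. The use of distinct indices removes the bias of order $1/n$ that a plug-in estimate would have.

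> **Algorithm 1.** OOB estimation of the quantiles of $G_t$.
>
> **Repeat** $B$ times, independently:
> - Draw an ordered quadruple of distinct trees uniformly from $T_1,\dots,T_m$.
> - Labelling these trees $1,\dots,4$, compute $\tfrac12\operatorname{av}\big((T_1-T_2)^2\big)$, $\;2\operatorname{av}(a\otimes a')$ and $\tfrac14\operatorname{av}(g\otimes g)$.
>
> Let $\hat v,\hat\sigma^2,\hat f^2$ be the respective averages of these numbers.
>
> **Return:** for every $t\ge m$,
> $$\hat q(t)=\frac{\hat v}{t}+\frac{z_\alpha}{\sqrt t}\Big(\hat\sigma^2+\frac{2\hat f^2}{t}\Big)_+^{1/2}.$$

## 3. Main results

**Notation.** The norm $\|\cdot\|_r$ is the $L_r$ norm over both $\mathcal D$ and the algorithmic randomness. Let $\lambda^4=\operatorname{tr}\Sigma^4$, and define
$$\bar\sigma=\|\sigma\|_4,\qquad \bar f=\|f\|_2,\qquad \bar\lambda=\|\lambda\|_4,$$
$$\kappa_1=\|\zeta_1\|_4,\qquad \kappa_2=\|K_{12}\|_4,\qquad \kappa_3=\|K_{11}-v\|_2 .$$
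The *threshold* is $\tau=\tau_1+\tau_2+\tau_3$, where
$$\tau_1=\frac{\bar f\log m}{n},\qquad \tau_2=\frac1{n\sqrt m},\qquad \tau_3=\frac{\bar\lambda^2}{m}.$$
The Lyapunov-type terms are collected in
$$\eta=\frac{\kappa_1^2}{\sqrt m}+\frac{\kappa_2^2}{m^{3/2}}+\frac{\kappa_3^2}{m^2}.$$
We measure the error of $\hat q(t)$ in two ways:
$$\Delta_t=\big|F_t(\hat q(t))-(1-\alpha)\big|,\qquad \Delta_t'=\big|\mathbb P(G_t\le\hat q(t)\mid\mathcal D)-(1-\alpha)\big|.$$
The first concerns a new run of $t$ trees. The second concerns the run whose first $m$ trees produced $\hat q$.

**Assumptions.**

**A1.** The labels and the trees take values in $[-1,1]$.

**A2.** The law of $I_1$ is unchanged when a permutation of $[n]$ is applied to its entries. There is a constant $p_*<1$ with $\mathbb P(R\subset S_1)\le p_*^{|R|}$ for all $R\subset[n]$.

After rescaling, A1 holds for CART with bounded labels. Assumption A2 holds for the Poisson bootstrap and for subsampling at most $p_*n$ points. It holds for the ordinary bootstrap with $p_*=3/4$, by negative association of multinomial counts (Joag-Dev and Proschan, 1983).

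**Theorem 3.1.** *Suppose that A1 and A2 hold, that $B\ge m\ge4$, and that $\log m\le\sqrt n$. For any $w>0$, put*
$$\varepsilon=\tau+\eta+\frac{\kappa_2^2}{\sqrt B},\qquad \delta=\frac\varepsilon w\Big(1+\frac{\bar\sigma^2}{w}\Big).$$
*Then there is a constant $C$, depending only on $p_*$ and $\alpha$, such that*
$$\mathbb E\Big[\sup_{t\ge m:\;w_t\ge w}(\Delta_t+\Delta_t')\Big]\le C\delta^{1/5},\tag{3.1}$$
*where an empty supremum is zero. If the algorithm uses $n'\ge2$ independent test points in place of $O$, then (3.1) holds with $\tau_1+\tau_2$ replaced by $(\bar f+m^{-1/2})/n'$.*

**Remarks.** On the event $\sigma^2\ge w$, the supremum runs over all $t\ge m$. The ensemble size may therefore be chosen from the data. If $\hat t$ is the first $t\ge m$ at which $\hat q(t)$ falls below a tolerance, then a new ensemble of size $\hat t$ meets that tolerance with probability at least $1-\alpha-C\delta^{1/5}-\mathbb P(\sigma^2<w)$.

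With $B=m^2$, boundedness alone gives $\varepsilon=O(\bar\sigma/\sqrt m+1/m+\log m/n)$. If $\sigma$ is of order $\bar\sigma$ in probability, the method is thus consistent for every base learner with
$$\bar\sigma^2\gg \frac1m+\frac{\log m}{n}.$$
By comparison, the bound of LWL with $\nu$ known requires $\sigma^2\gg m^{-1/3}$ when its moment parameters are of order one. For fixed $\sigma$, their rate is faster than (3.1), whose exponent we have not tried to optimize.

We now show that the threshold is sharp. Let $m,n\to\infty$ with $\log m=o(\sqrt n)$, and consider classes $\mathcal P_m$ of pairs $(\nu,\varphi)$ satisfying A1, under the ordinary bootstrap. Call the classes *regular* if each member has a level $w>0$ such that, uniformly over the class,
$$w_m/w\to1\ \text{in probability},\qquad \bar\sigma^2=O(w),\qquad \eta=o(w).$$
By Theorem 3.1 with $B=m^3$, Algorithm 1 is uniformly consistent on regular classes with $w/\tau\to\infty$. No large constant can replace this divergence.

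**Theorem 3.2.** *Let $C_0>0$ be arbitrary. In each case below, there are regular classes $\mathcal P_m$ on which $w\ge C_0\tau$ for all large $m$, and yet*
$$\liminf_{m\to\infty}\ \inf_{\tilde q}\ \sup_{\mathcal P_m}\ \mathbb E\big|F_m(\tilde q)-(1-\alpha)\big|>0.\tag{3.2}$$
*The infimum is over all possibly randomized functions of $\mathcal D$, $I_1,\dots,I_m$ and $T_1,\dots,T_m$.*

*(a) Let $u=u_m$ satisfy $m^{-1/2}\le u\le m^{-c_0}$ for some $c_0>0$, and $nu=o(m\log m)$. The classes can be chosen with $\bar f\le3u$, $w\asymp u\log m/n$ and $\tau_2+\tau_3=o(w)$. The learner is the same throughout each class, so it may be treated as known.*

*(b) The classes can be chosen with $w\asymp\tau_2$ and $\tau_1+\tau_3=o(w)$.*

*(c) If $m\log m=o(n)$, the classes can be chosen with $w\asymp\tau_3$ and $\tau_1+\tau_2=o(w)$.*

**Remarks.** The OOB bound in Theorem 3.1 is at least as good as the bound for $n/\log m$ independent test points. On the classes in (a), an independent test set of any size $n'\gg n/\log m$ gives consistency, while no method based on the $n$ training points does. This is the sense in which the training data are worth exactly $n/\log m$ test points. Part (a) requires polynomial decay of $\bar f$, and we do not claim that the logarithm is necessary without it.

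## 4. Computation and extrapolation

### 4.1. Cost comparison

Suppose that the OOB predictions have been stored. Since
$$\sum_{j\ne l}a_ja'_l=\Big(\sum_j a_j\Big)\Big(\sum_l a_l'\Big)-\sum_j a_ja_j',$$
Algorithm 1 costs $O(Bn)$. With $B=m$, this is the order of a single bootstrap replicate in LWL. That choice suffices when $\kappa_2=O(\kappa_1)$, and the choice $B=m^3$ always suffices.

### 4.2. The bias-corrected rule

Consider the ordinary bootstrap, and let $\rho=(1-1/n)^n$. LWL resample the $m$ trees, compute the resulting change in the OOB error, and take its $(1-\alpha)$-quantile $q^*$. Because each point is OOB for about $\rho m$ trees, they recommend the estimate
$$q^{\rm ext}(t)=\sqrt{\rho m/t}\;q^*.$$
We take $q^*$ to be the exact bootstrap quantile.

**Proposition 4.1.** *Suppose that A1 holds and $n\ge2$. There is a quantity $\sigma_{\rm o}=\sigma_{\rm o}(\mathcal D)$, with $\mathbb E(\sigma_{\rm o}-\sigma)^2\le C/n$ for an absolute constant $C$, such that whenever $\sigma>0$,*
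$$\mathbb P\big(G_t\le q^{\rm ext}(t)\mid\mathcal D\big)\to\Phi\big(\sqrt\rho\,z_\alpha\,\sigma_{\rm o}/\sigma\big)\qquad\text{as } t\ge m\to\infty .$$
*If $n\sigma^2\to\infty$ in probability as $n\to\infty$, this limit tends in probability to $\Phi(e^{-1/2}z_\alpha)$.*

For $\alpha=0.1$, the last value is about $0.78$. The condition holds, for instance, when the seed chooses evenly between two fixed predictors with different risks. The correction fails because different points are OOB for different trees, so the linear term of the OOB error averages over all $m$ trees.

## 5. An example

Let $X$ be uniform on $[0,1]$, and let $Y\in\{\pm1\}$ with $|\mathbb E[Y|X]|\le1/2$. Give the observations independent Poisson(1) weights. Let each tree have $n$ equal intervals as leaves and predict the weighted mean label in each leaf, or $0$ if the total weight there is zero.

Given $\mathcal D$, the values of a tree on different leaves are independent. Hence $\zeta_1$, $K_{12}$ and $K_{11}-v$ are averages of $n$ bounded, centered, independent variables. All of $\kappa_1,\kappa_2,\kappa_3,\bar\sigma,\bar f,\bar\lambda$ are therefore $O(n^{-1/2})$.

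With probability tending to one, at least $n/4$ leaves contain exactly one observation. On such a leaf, the prediction has variance $e^{-1}(1-e^{-1})$, and the mean of $b$ has absolute value at least $1/2-e^{-1}$. Thus $\sigma^2\ge c/n$ for an absolute constant $c>0$. With $w=c/n$ and $B=m$,
$$\delta=O\Big(\frac1{\sqrt m}+\frac{\log m}{\sqrt n}\Big).$$

An initial ensemble whose size diverges arbitrarily slowly therefore calibrates all larger ensembles. In this example, the bound of LWL is informative only for $t\gg n^3$, even when $\nu$ is known.

## References

Babu, G. J. (1984). Bootstrapping statistics with linear combinations of chi-squares as weak limit. *Sankhyā A* 46.

Barber, R. F. and Samworth, R. J. (2026). Algorithmic stability via ensembling. arXiv:2609.10428.

Breiman, L. (1996). Bagging predictors. *Machine Learning* 24.

Breiman, L. (2001). Random forests. *Machine Learning* 45.

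Buja, A. and Stuetzle, W. (2006). Observations on bagging. *Statist. Sinica* 16.

Chen, Q. and Fang, Z. (2019). Inference on functionals under first order degeneracy. *J. Econometrics* 210.

Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Statist.* 38.

Du, J.-H., Patil, P., Roeder, K. and Kuchibhotla, A. K. (2024). Extrapolated cross-validation for randomized ensembles. *J. Comput. Graph. Statist.* 33.

Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.* 14.

Heyde, C. C. and Brown, B. M. (1970). On the departure from normality of a certain class of martingales. *Ann. Math. Statist.* 41.

Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* 6.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *Ann. Statist.* 11.

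Lopes, M. E. (2019). Estimating the algorithmic variance of randomized ensembles via the bootstrap. *Ann. Statist.* 47.

Lopes, M. E., Wu, S. and Lee, T. C. M. (2020). Measuring the algorithmic convergence of randomized ensembles: The regression setting. *SIAM J. Math. Data Sci.* 2. Our comparisons refer to arXiv:1908.01251.

Porvatov, V., Dukhovny, A. and Lange, A. (2026). How many trees in a random forest? A revisited approach with plateau search and Optuna integration. arXiv:2606.03549.

Scornet, E. (2016). On the asymptotics of random forests. *J. Multivariate Anal.* 146.

Soloff, J. A., Barber, R. F. and Willett, R. (2024). Bagging provides assumption-free stability. *J. Mach. Learn. Res.* 25.

Su, Y., Ye, M., Wang, Y., Guo, J. and Liu, Y. (2026). Exact finite-sample variance decomposition of subagging: A spectral filtering perspective. arXiv:2604.10469.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

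van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press.

---

# Supplementary Material

**Outline of proofs.** Appendix A deduces Theorem 3.1 from the primary lemmas of Appendix B, which use two secondary lemmas from Appendix C. Appendix D proves Theorem 3.2 and Proposition 4.1. Cited results are stated in Appendix E.

**Notation and conventions.** In Appendices A–C, the constants $c,c_1,C$ and those implicit in $\lesssim$ depend only on $p_*$ and $\alpha$. Since $\log m\le\sqrt n$, we have $e^{-cn}\lesssim1/(nm)$. We write $(x)_k=x(x-1)\cdots(x-k+1)$ and $S=S_1\cup\dots\cup S_4$.

For $A\subset[4]$, the operator $\mathbb E_A$ integrates out the $\xi_i$ with $i\notin A$, holding $\mathcal D$ and the other $\xi_i$ fixed. A *kernel of order $k$* is a function $H(T_1,\dots,T_4;z_1,\dots,z_k)$ bounded by an absolute constant. It is *canonical* if its $\nu$-integral in each $z_j$ vanishes. Norms of kernels include integration against $\nu^k$.

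## Appendix A. High-level proof of Theorem 3.1

We may assume that $\delta\le1$. Define
$$\mathcal E=\frac{|\hat v-v|}{\sqrt{mw}}+\frac{z_\alpha}{w}\Big(|\hat\sigma^2-\sigma^2|+\frac2m|\hat f^2-f^2|\Big).$$
Lemma B.2 gives $\|\mathcal E\|_2\lesssim\sqrt\delta$. Let $t\ge m$ satisfy $w_t\ge w$. Since $|\sqrt{x_+}-1|\le|x-1|$,
$$\bigg|\frac{\hat q(t)-v/t}{\sqrt{w_t/t}}-z_\alpha\bigg|\le\mathcal E .$$

By Lemma B.3, the conditional law of $(G_t-v/t)/\sqrt{w_t/t}$ is within $\Psi=C(\gamma/w)^{1/5}$ of the standard normal law in Kolmogorov distance, where $\mathbb E\gamma\le\varepsilon$. Consequently,
$$\Delta_t\le\Psi+\mathcal E,\qquad \Delta_t'\le\Psi+\delta^{1/3}+\mathbb P(\mathcal E>\delta^{1/3}\mid\mathcal D).$$
The right sides do not depend on $t$. Jensen's inequality gives $\mathbb E\Psi\lesssim\delta^{1/5}$, and Chebyshev's inequality gives $\mathbb P(\mathcal E>\delta^{1/3})\lesssim\delta^{1/3}$. This proves (3.1).

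With an independent test set, $\mathbb E_A$ commutes with $\operatorname{av}$. Orthogonality then gives
$$\|\mathbb E_A\operatorname{av}(H)\|_2\lesssim (n')^{-k/2}\|\mathbb E_AH\|_2$$
for canonical $H$. Use this bound in place of Lemma B.1. The proof of Lemma B.2 then goes through with $n$ replaced by $n'$ and $\log m$ replaced by $1$, which gives the last assertion. ∎

## Appendix B. Primary lemmas

The leading term in (B.1) involves the norm of the *averaged* kernel $\mathbb E_AH$, which can be far smaller than the norm of $H$.

**Lemma B.1.** *For every canonical kernel $H$ of order $k\in\{1,2\}$ and every $A\subset[4]$,*
$$\|\mathbb E_A\operatorname{av}(H)\|_2\lesssim\Big(\frac{\log m}{n}\Big)^{k/2}\|\mathbb E_AH\|_2+\frac{\|H\|_2}{m\,n^{k/2}}+e^{-cn}.\tag{B.1}$$
*In addition,*
$$\|\operatorname{av}(H)\|_2\lesssim n^{-k/2}\|H\|_2+e^{-cn}.\tag{B.2}$$

*Proof.* We may assume that $n$ exceeds a large constant. By Lemma C.1, $|O|\ge c_1n$ outside an event of probability $e^{-cn}$.

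Given $\xi_1,\dots,\xi_4$ and the observations in $S$, the observations in $O$ are i.i.d. and independent of the trees. Terms of $\operatorname{av}(H)$ with different index sets are then orthogonal. Its conditional second moment is thus at most $k!\int H^2d\nu^k/(|O|)_k$, which proves (B.2).

For (B.1), let $\mathcal V=[n]\setminus\bigcup_{i\in A}S_i$ and $n_1=|\mathcal V|$. Condition on $(\xi_i)_{i\in A}$ and $(Z_j)_{j\notin\mathcal V}$. Norms without a subscript refer to this conditional law. At a cost of $O(e^{-cn})$, we may suppose that $n_1\ge c_1n$ and replace $H$ by $H1\{|O|\ge2\}$.

*Step 1: an exact expansion.* For fixed bags and seeds, take the Hoeffding decomposition of $H$ in the variables $(Z_j)_{j\in\mathcal V}$:
$$H=\sum_{R\subset\mathcal V}H_R(Z_R;z_1,\dots,z_k).$$
Each $H_R$ integrates to zero in each of its arguments. It vanishes unless $R\subset S$ and $|R|\le n_1-2$. Let $\bar H_R=\mathbb E_AH_R$. These are the Hoeffding components of $\mathbb E_AH$.

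Fix $R$. For a tuple $\mathbf j$ of $k$ distinct indices in $\mathcal V\setminus R$, consider the function
$$(z_R,\mathbf z)\mapsto\mathbb E_A\Big[\frac{1\{\mathbf j\subset O\}}{(|O|)_k}H_R(z_R;\mathbf z)\Big],$$
where the integrand is zero if $|O|<2$.

Apply a permutation of $\mathcal V\setminus R$ to the bags with $i\notin A$. Their law is preserved by A2, and the set $O$ is permuted. The function $H_R$ is unchanged, because the permuted observations are i.i.d. and have been integrated out. The displayed function therefore does not depend on $\mathbf j$. Its sum over $\mathbf j$ is $\bar H_R$, so it equals $\bar H_R/(n_1-|R|)_k$. Hence
$$\mathbb E_A\operatorname{av}(H)=\sum_{|R|\le n_1-2}\frac1{(n_1-|R|)_k}\sum_{\mathbf j}\bar H_R(Z_R;Z_{\mathbf j}).\tag{B.3}$$

*Step 2: orthogonality.* Terms in (B.3) with different sets $R\cup\mathbf j$ are orthogonal. A set of size $r+k$ arises from $(r+k)_k$ pairs $(R,\mathbf j)$. Applying the Cauchy–Schwarz inequality within each such group gives
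$$\|\mathbb E_A\operatorname{av}(H)\|^2\le\sum_{r=0}^{n_1-2}\frac{(r+k)_k}{(n_1-r)_k}\sum_{|R|=r}\|\bar H_R\|^2.\tag{B.4}$$

*Step 3: high orders are negligible.* Since $H_R=H_R1\{R\subset S\}$, the Cauchy–Schwarz inequality and Lemma C.1 give
$$\|\bar H_R\|^2\le\bar p^{\,|R|}\|H_R\|^2$$
for a constant $\bar p<1$. Choose $r_0=C\log m$ so that $(r+2)^4\bar p^{\,r}\lesssim m^{-2}$ for all $r>r_0$.

For large $n$ we have $r_0\le n_1/4$. The terms with $r\le r_0$ in (B.4) therefore total $O\big((\log m/n)^k\|\mathbb E_AH\|^2\big)$.

For $r_0<r\le n_1-2$, we have $n_1-r-1\ge n_1/(r+2)$, so the coefficient in (B.4) is at most $(r+2)^{2k}/n_1^k$. These terms total $O(m^{-2}n^{-k}\|H\|^2)$. Integrating over the conditioned variables proves (B.1). ∎

**Lemma B.2.** *Under the conditions of Theorem 3.1,*
$$\|\hat\sigma^2-\sigma^2\|_2\lesssim\varepsilon+\bar\sigma\sqrt\varepsilon,\qquad \|\hat f^2-f^2\|_2\lesssim m\varepsilon,\qquad \|\hat v-v\|_2^2\lesssim m\varepsilon .$$

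*Proof.* Let $\mathbb Uh$ denote the average of a statistic $h$ over the $B$ sampled quadruples. We have $\bar\sigma\le\kappa_1$, $\bar f\le\kappa_2$ and $\|\Sigma\|_{\rm op}\le\lambda\le f\le1$. Multiplying pairs of terms in the definition of $\varepsilon$, and using $B\ge m$, shows that
$$\frac{\kappa_1\kappa_2}m+\frac{\bar f}{\sqrt n}\Big(\frac1m+\frac1{\sqrt B}\Big)\lesssim\varepsilon.\tag{B.5}$$

Put $h=(\nu a)(\nu a')$ and
$$H_1=(\nu a')(a-\nu a),\qquad H_1'=(\nu a)(a'-\nu a'),\qquad H_2=(a-\nu a)\otimes(a'-\nu a').$$
Then
$$\operatorname{av}(a\otimes a')=h+\operatorname{av}(H_1)+\operatorname{av}(H_1')+\operatorname{av}(H_2)-h1\{|O|<2\}.\tag{B.6}$$
The last term has norm $O(e^{-cn})$. We bound the others with Lemma C.2.

*The term $h$.* We have
$$h=\langle U_1-U_2,b+U_3\rangle\langle U_1-U_2,b+U_4\rangle,\qquad \mathbb E_\xi h=\sigma^2/2,\qquad \|h\|_2\lesssim\kappa_1^2+\kappa_2^2.$$
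Its projections are bounded as follows.

- If $A\subset\{1,2\}$, integrating out $\xi_3,\xi_4$ leaves $(\zeta_1-\zeta_2)^2/4$. Thus $\|\mathbb E_Ah\|_2\lesssim\kappa_1^2$.
- Integrating out $\xi_1,\xi_2$ leaves $2\langle b+U_3,\Sigma(b+U_4)\rangle$. Here $\mathbb E_\xi\langle\Sigma b,U_3\rangle^2\le\sigma^2\lambda^2$ and $\mathbb E_\xi\langle U_3,\Sigma U_4\rangle^2=\lambda^4$. The norm is thus $O(\bar\sigma^2+\bar\sigma\bar\lambda)$ for $A=\{3\}$ or $\{4\}$, and $O(\bar\sigma^2+\bar\lambda^2)$ for $A=\{3,4\}$.
- Every other set of size two omits $3$ or $4$. Integrating out that variable turns one factor into $(\zeta_1-\zeta_2)/2$. Thus $\|\mathbb E_Ah\|_2\lesssim\kappa_1(\kappa_1+\kappa_2)$.

It follows that
$$\begin{aligned}\|\mathbb Uh-\sigma^2/2\|_2&\lesssim\frac{\kappa_1^2+\bar\sigma\bar\lambda}{\sqrt m}+\frac{\kappa_1\kappa_2+\bar\lambda^2}{m}+\kappa_2^2\big(m^{-3/2}+B^{-1/2}\big)\\&\lesssim\varepsilon+\bar\sigma\sqrt\varepsilon .\end{aligned}$$

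*The terms $H_1$ and $H_1'$.* By symmetry it suffices to treat $H_1$, for which $\|H_1\|_2\lesssim\bar\sigma+\bar f$. Centering under $\nu$ commutes with $\mathbb E_A$ and does not increase the norm, so we may bound the projections of $(\nu a')a$. Note that $|b|\le2$ and $\langle\Sigma b,\Sigma b\rangle\le f\sigma^2$.

- For $A=\emptyset$, the projection is the pointwise product $2b\cdot\Sigma b$. Its norm is $O(\bar\sigma\bar f^{1/2})$.
- For $A=\{1\}$, $\{2\}$ or $\{3\}$, integrating out $\xi_4$ leaves $(\zeta_1-\zeta_2)a/2$. Its norm is $O(\bar\sigma)$.
- For $A=\{4\}$, the projection is $2b\cdot\Sigma(b+U_4)$. Since $\mathbb E_\xi\langle\Sigma U_4,\Sigma U_4\rangle=\operatorname{tr}\Sigma^3\le f\lambda^2$, its norm is $O(\bar\sigma+\bar f^{1/2}\bar\lambda)$.

Apply (B.1) when $|A|\le1$, and (B.2) otherwise. Together with (B.5), this gives
$$\begin{aligned}\|\mathbb U\operatorname{av}(H_1)\|_2&\lesssim\bar\sigma\sqrt{\tau_1}+\bar\sigma\sqrt{\frac{\log m}{nm}}+\sqrt{\tau_1\tau_3}+\frac{\bar\sigma+\bar f}{\sqrt n}\Big(\frac1m+\frac1{\sqrt B}\Big)+e^{-cn}\\&\lesssim\varepsilon+\bar\sigma\sqrt\varepsilon .\end{aligned}$$

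*The term $H_2$.* Let $\Sigma(x,x')=\mathbb E_\xi[U_1(x)U_1(x')]$. Then
$$\mathbb E_\xi[a(z)a'(z')]=2\Sigma(x,x')b(z)b(z'),$$
so $\|\mathbb E_\emptyset H_2\|_2\lesssim\bar f$. Applying (B.1) for $A=\emptyset$ and (B.2) otherwise gives $\|\mathbb U\operatorname{av}(H_2)\|_2\lesssim\tau_1+\tau_2$. This completes the bound for $\hat\sigma^2$.

*The estimate $\hat f^2$.* We have $\nu g=\langle U_1-U_2,U_3-U_4\rangle$. Expanding as in (B.6) and using (B.2),
$$\|\operatorname{av}(g\otimes g)-(\nu g)^2\|_2\lesssim\bar f/\sqrt n+1/n .$$
Lemma C.2 gives $\|\mathbb U(\nu g)^2-4f^2\|_2\lesssim\kappa_2^2/\sqrt m$. By (B.5), the sum of these bounds is $O(m\varepsilon)$.

*The estimate $\hat v$.* By (B.2), replacing the OOB average with the $\nu$-integral costs $O(n^{-1/2})$. Moreover,
$$\tfrac12\nu(T_1-T_2)^2-v=\tfrac12(K_{11}-v)+\tfrac12(K_{22}-v)-K_{12},$$
and $\mathbb E_AK_{12}=0$ for $|A|\le1$. Lemma C.2 therefore gives
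$$\|\hat v-v\|_2^2\lesssim\frac{\kappa_3^2}{m}+\bar f^2\Big(\frac1{m^2}+\frac1B\Big)+\frac1n\lesssim m\varepsilon.\qquad∎$$

**Lemma B.3.** *Define*
$$\gamma=\Big(\frac{\mathbb E_\xi\zeta_1^4}{m}\Big)^{1/2}+\Big(\frac{\mathbb E_\xi K_{12}^4}{m^3}\Big)^{1/2}+\frac{\mathbb E_\xi(K_{11}-v)^2}{m^2}+\frac{\lambda^2}{m}.$$
*Then $\mathbb E\gamma\le\eta+\tau_3$, and for every $t\ge m$ with $w_t>0$,*
$$\sup_x\Big|F_t\big(v/t+x\sqrt{w_t/t}\big)-\Phi(x)\Big|\lesssim(\gamma/w_t)^{1/5}.$$

*Proof.* The first claim follows from Jensen's inequality. For the second, condition on $\mathcal D$ and assume without loss that $\gamma\le w_t$. Put
$$V_i=t^{-1}\sum_{j<i}U_j,\qquad M_i=2t^{-1/2}\langle b+V_i,U_i\rangle.$$
By (1.1),
$$\sqrt t\,(G_t-v/t)=\sum_{i\le t}M_i+t^{-3/2}\sum_{i\le t}(K_{ii}-v).\tag{B.7}$$
The $M_i$ are martingale differences with total variance $s^2=w_t-2f^2/t^2\ge3w_t/4$.

Given $U_i$, the variables $(K_{ij})_{j<i}$ are independent and centered. Hence
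$$\sum_i\mathbb E_\xi M_i^4\lesssim\frac{\mathbb E_\xi\zeta_1^4}{t}+\frac{\mathbb E_\xi K_{12}^4}{t^3}\le\gamma^2 .$$

The sum of the conditional variances is $\Gamma=\frac4t\sum_i\langle b+V_i,\Sigma(b+V_i)\rangle$. Separate each summand into its constant, linear, off-diagonal and diagonal parts. Since $\langle U_1,\Sigma U_1\rangle=\mathbb E_\xi[K_{12}^2\mid U_1]$, we obtain
$$\operatorname{var}_\xi(\Gamma)\lesssim\frac{\langle b,\Sigma^3b\rangle}{t}+\frac{\lambda^4}{t^2}+\frac{\mathbb E_\xi K_{12}^4}{t^3}\lesssim w_t\gamma+\gamma^2 .$$
Lemma E.1 now bounds the Kolmogorov distance for $\sum_iM_i/s$ by $C(\gamma/w_t)^{1/5}$.

The last term of (B.7) has second moment at most $\gamma$. By Chebyshev's inequality, it changes the distance by $O((\gamma/w_t)^{1/3})$. Finally, $f^2/t^2\le\gamma$, so replacing $s^2$ by $w_t$ costs $O(\gamma/w_t)$. ∎

## Appendix C. Secondary lemmas

**Lemma C.1.** *Let $\bar p=1-(1-p_*)^4$. Then $\mathbb P(R\subset S)\le\bar p^{\,|R|}$ for every $R$, and $\mathbb P(|O|<c_1n)\le e^{-cn}$.*

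*Proof.* Suppose that independent sets $S',S''$ satisfy the inclusion bound with constants $p',p''$. Then
$$\mathbb P(R\subset S'\cup S'')\le\mathbb E\prod_{j\in R}\big(p''+(1-p'')1\{j\in S'\}\big)\le\big(p''+(1-p'')p'\big)^{|R|},$$
where the last step expands the product. Iterating gives the first claim.

For $x>0$, it follows that
$$\mathbb E(1+x)^{|S|}=\sum_Rx^{|R|}\,\mathbb P(R\subset S)\le(1+\bar px)^n.$$
Markov's inequality with small $x$ gives the second claim, with $c_1=(1-\bar p)/2$. ∎

**Lemma C.2.** *For every square-integrable $h=h(\mathcal D,\xi_1,\dots,\xi_4)$,*
$$\|\mathbb Uh-\mathbb E_\xi h\|_2\lesssim\sum_{\emptyset\ne A\subset[4]}m^{-|A|/2}\|\mathbb E_Ah\|_2+B^{-1/2}\|h\|_2 .$$

*Proof.* Replacing $\mathbb Uh$ with the average over all quadruples costs at most $B^{-1/2}\|h\|_2$. Given $\mathcal D$, let $h=\sum_Ah_A$ be the Hoeffding decomposition in $\xi_1,\dots,\xi_4$, so that $\|h_A\|_2\le\|\mathbb E_Ah\|_2$. Copies of $h_A$ on different sets of trees are orthogonal. Their average therefore has second moment at most $|A|!\,\|h_A\|_2^2/(m)_{|A|}$. ∎

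## Appendix D. Proofs of the negative results

### D.1. Proof of Theorem 3.2

**A two-prior reduction.** In each case we construct two priors, indexed by $i\in\{0,1\}$, with the following properties.

1. Under prior $i$, after a deterministic affine change of variable common to both priors, $F_m$ converges uniformly in probability to a continuous distribution function $F^{(i)}$.
2. The $(1-\alpha)$-quantiles of $F^{(0)}$ and $F^{(1)}$ are unique and different.
3. The marginal laws $P_0,P_1$ of the observed objects satisfy $\liminf\int\min(dP_0,dP_1)>0$.

Property 2 gives $\inf_x\sum_i|F^{(i)}(x)-(1-\alpha)|>0$. Integrating this bound against $\min(dP_0,dP_1)$ and using property 1 proves (3.2). Restricting the priors to events of probability tending to one does not affect the argument.

Below, $h$ is a fixed large constant, chosen in terms of $C_0$ and $c_0$. Constants in $O(\cdot)$ may depend on $h$.

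**The family used for (a) and (b).** Fix a dimension $d$, a number $\mu\in(0,1/2)$ and a set $J\subset[d]$. Let $Y$ be a fair sign. Independently, let $W\in\{\pm1\}^d$ have independent coordinates with means $\mu1\{l\in J\}$. Let $\nu_J$ be the law of $(X,Y)$, where $X=YW$.

The learner selects a coordinate $l$ and outputs $T(x)=\pm x_l$ with an independent fair sign. Write $\pi_l$ for the selection probability given $\mathcal D$, and $\pi(J)=\sum_{l\in J}\pi_l$. Then $\vartheta=0$, $K_{11}=v=1$ and $\zeta_1=\mp2\mu1\{l\in J\}$. For $l\ne l'$, we have $\langle x_l,x_{l'}\rangle=\mu^21\{l,l'\in J\}$. Hence
$$\sigma^2=4\mu^2\pi(J),\qquad \mathbb E_\xi\zeta_1^4=4\mu^2\sigma^2,\qquad \max\{\lambda^2,\mathbb E_\xi K_{12}^4\}\le f^2\le\sum_l\pi_l^2+\sigma^4.\tag{D.1}$$

**Proof of (a).** The learner will select coordinates nearly in proportion to their likelihood ratios. An undetectably small change in $J$ then changes $\sigma^2$ by a constant factor.

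*Parameters.* Let $\Lambda=u^{-1/4}$ and $d=\lceil\Lambda/u^2\rceil$. Define $\mu=\tanh\theta$ by $(1+\mu^2)^n=\Lambda$. Since $\log m=o(\sqrt n)$,
$$n\mu^2\sim\log\Lambda\asymp\log m,\qquad n\theta^4\to0,\qquad e^{n\theta^2}\sim\Lambda .$$

Under prior $i$, each coordinate belongs to $J$ independently with probability $p_i=(h+i)u/\Lambda$. The class consists of the $\nu_J$ with $\big||J|-dp_i\big|\le(dp_i)^{2/3}$ for $i=0$ or $i=1$. This event has probability tending to one under prior $i$, and on it $|J|\sim(h+i)/u$.

Let $W_{jl}$ be coordinate $l$ of $Y_jX_j$. The likelihood ratio of column $l$, for $l\in J$ against $l\notin J$, is
$$L_l=\exp\Big(\theta\sum_jW_{jl}\Big)\big/\cosh^n\theta.$$
For $l\notin J$ and $r=1,\dots,5$,
$$\mathbb EL_l^r=\Big(\sum_j\binom r{2j}\mu^{2j}\Big)^n\le\Lambda^{r(r-1)/2},\tag{D.2}$$
with equality for $r\le2$. For $l\in J$, the $r$th moment equals the $(r+1)$st moment in (D.2).

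*The learner.* Let $j_1,\dots,j_n$ be the bootstrap indices, extended to an infinite i.i.d. sequence for the analysis. Use the seed to draw $N\sim\text{Poisson}(n/2)$, and put
$$\omega_l=(\cosh\theta)^{-n}\prod_{r\le N}(1+2\theta W_{j_rl}),\qquad \mathcal A=\Big\{N\le n,\ \sum_l\omega_l\le2d\Big\}.$$
The weights are positive for large $m$. On $\mathcal A$, assign probability $\omega_l/(2d)$ to coordinate $l$, and spread the remaining probability uniformly. Off $\mathcal A$, select uniformly. This rule uses only the bag and the seed, and it does not depend on $J$.

*The value of $\sigma^2$.* Fix $J$ in the class. The Poisson generating function gives
$$\mathbb E_\xi\omega_l=L_l,\qquad \mathbb E_\xi[\omega_l\omega_{l'}]=L_lL_{l'}\exp\Big(2\theta^2\sum_jW_{jl}W_{jl'}\Big).$$
By (D.2), $\mathbb E\omega_l^2$ is $O(\Lambda^5)$ for $l\in J$ and $O(\Lambda^3)$ otherwise.

For $l\ne l'$, tilting by $L_lL_{l'}$ leaves the entries independent, with means $O(\theta)$. Therefore
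$$\frac{\mathbb E[\omega_l\omega_{l'}]}{\mathbb E\omega_l\,\mathbb E\omega_{l'}}=\big(\cosh(2\theta^2)+O(\theta^2)\sinh(2\theta^2)\big)^n=1+o(1).$$
Since $\Lambda^3/|J|\to0$ and $\Lambda^3/d\to0$, it follows that
$$\frac1{|J|\Lambda}\sum_{l\in J}\omega_l\to1,\qquad \frac1d\sum_{l\notin J}\omega_l\to1\qquad\text{in }L_2 .$$
As $|J|\Lambda=o(d)$, we get $\mathbb P(\mathcal A)\to1$. Moreover,
$$\pi(J)=\frac1{2d}\mathbb E_\xi\Big[1_{\mathcal A}\sum_{l\in J}\omega_l\Big]+O(|J|/d),$$
and $\Lambda\to\infty$. Thus $\sigma^2/w\to1$ in $L_2$, where
$$w=2(h+i)u\mu^2\asymp u\log m/n .$$

*Regularity.* Since $\pi_l\le(L_l+1)/d$, we have $\sum_l\pi_l^2\le\Xi$, where $\Xi=d^{-2}\sum_l(L_l+1)^2$. The summands are independent, and (D.2) gives
$$\mathbb E\Xi\le\frac{4(d\Lambda+|J|\Lambda^3)}{d^2}=(4+o(1))u^2,\qquad \operatorname{var}\Xi=O(\Lambda^{10}/d^3)=o(u^4).$$
By (D.1) and $\sigma^2\le1$, for large $m$ we have $\bar f\le3u$ and $\bar\lambda^2\le5u^2+\bar\sigma^2$.

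The hypotheses on $u$ give $u^2/m=o(w)$ and $u\ge m^{-1/2}$. Hence $\tau_2+\tau_3=o(w)$, $w_m/w\to1$ in probability, and
$$\eta=O\big(w/\sqrt{um}+u/m^{3/2}\big)=o(w).$$
The class is therefore regular. Also $\liminf w/\tau\ge hc_0/6$, which exceeds $C_0$ for large $h$.

By Lemma B.3, the conditional law of $\sqrt{m/(2u\mu^2)}\,(G_m-1/m)$ converges to $N(0,h+i)$. Since $z_\alpha>0$, properties 1 and 2 hold.

*Overlap.* Under prior $i$, the columns of $(W_{jl})$ are independent, with density $1-p_i+p_iL_l$ relative to fair signs. The labels are independent of them. By Lemma E.2, the two laws of $\mathcal D$ have Kullback–Leibler divergence at most
$$d\,\frac{(p_1-p_0)^2\Lambda}{1-p_0}\le4$$
for large $m$. Given $\mathcal D$, the bags and trees have the same law under both priors. Property 3 follows from Lemma E.2.

**Proof of (b).** Take $\mu=n^{-1/2}$ and $p_i=(h+i)/\sqrt m$. Under both priors, let $J$ be a uniform random subset of $[d]$, restricted to $d/3\le|J|\le2d/3$. Under prior $i$, pair $\nu_J$ with the learner that ignores the data and uses
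$$\pi_l=\frac{p_i}{|J|}\quad(l\in J),\qquad \pi_l=\frac{1-p_i}{d-|J|}\quad(l\notin J).$$

Then $\sigma^2=4p_i/n$, which we take as $w$. For $d$ sufficiently large, (D.1) gives $f^2\le2w^2$. Also $\kappa_1^2/\sqrt m=w/\sqrt{mp_i}$. The class is therefore regular, with $\tau_1+\tau_3=o(w)$ and $w=4(h+i)\tau_2$. Lemma B.3 gives properties 1 and 2.

Let $l_1,\dots,l_m$ be the selected coordinates, and let $d\to\infty$ with $m,n$ fixed. Up to the negligible restriction on $|J|$, the law of $(J,l_1,\dots,l_m)$ has density $\prod_r(d\pi_{l_r})$ relative to the uniform law. In probability, each factor differs by $o(1)$ from $2p_i$ if $l_r\in J$, and from $2(1-p_i)$ otherwise.

The law is thus within $o(1)$ in total variation of the following one. The $l_r$ are uniform and distinct. Given them, memberships in $J$ are independent, with probability $p_i$ for the selected coordinates and $1/2$ for the others. Choose $d=d(m,n)$ so large that this approximation error is at most $1/m$.

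Under the approximating law, and given the $l_r$, only the $m$ selected columns have a distribution that depends on $i$. Since $(1+\mu^2)^n\le e$, the divergence is at most
$$m\,\frac{(p_1-p_0)^2e}{1-p_0}\le2e.$$
This gives property 3.

**Proof of (c).** Let $Y\equiv0$, and let each tree be the constant $\pm1$ with mean $h_i/\sqrt m$. Then $\Sigma$ has rank one, and
$$w_m\sim\frac{4h_i^2+2}{m},\qquad \tau_3\sim\frac1m,\qquad \eta=O(m^{-3/2}),\qquad \tau_1+\tau_2=o(1/m).$$

The variable $mG_m=m\bar T_m^2-h_i^2$ converges in law to $Z^2+2h_iZ$, where $Z$ is standard normal. The $(1-\alpha)$-quantile of this limit is unique and tends to infinity with $h_i$. We can therefore choose constants $h_1>h_0\ge h$ for which the quantiles differ. The divergence between the laws of the $m$ signs is $O((h_1-h_0)^2)$, so properties 1–3 hold. ∎

### D.2. Proof of Proposition 4.1

Fix $\mathcal D$, and let $\vartheta_j=\mathbb E_\xi[T_1(X_j)\mid j\notin S_1]$. Outside an event whose probability is exponentially small in $m$, the OOB error equals
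$$\frac1n\sum_j\Big(Y_j-\frac{m^{-1}\sum_i1\{j\notin S_i\}T_i(X_j)}{m^{-1}\sum_i1\{j\notin S_i\}}\Big)^2 .$$
This is a smooth function of a mean of bounded i.i.d. vectors. Its influence function is
$$\zeta^{\rm o}=\frac2{n\rho}\sum_{j\notin S_1}(\vartheta_j-Y_j)(T_1(X_j)-\vartheta_j).$$
Put $\sigma_{\rm o}^2=\mathbb E_\xi(\zeta^{\rm o})^2$. By Lemma E.3, $\sqrt m\,q^*\to z_\alpha\sigma_{\rm o}$ in probability. By (1.1), $\sqrt t\,G_t$ converges in law to $N(0,\sigma^2)$. Slutsky's lemma gives the stated coverage.

To compare $\sigma_{\rm o}$ with $\sigma$, write $r_i=T_i-y$ and define
$$Q=\frac1{n\rho^2}\sum_{j\notin S_1\cup S_2}(r_1r_2)(Z_j),\qquad Q'=\frac1{n\rho^3}\sum_{j\notin S_1\cup S_2\cup S_3}(r_2r_3)(Z_j).$$
Then
$$\zeta^{\rm o}=2\,\mathbb E_{\{1\}}[Q-Q'],\qquad \zeta_1=2\,\mathbb E_{\{1\}}\big[\langle r_1,r_2\rangle-\langle r_2,r_3\rangle\big].$$

Given the relevant bags, seeds and in-bag observations, the summands of $Q$ are bounded and i.i.d. with mean $\langle r_1,r_2\rangle$. Their number has mean $n\rho^2$. It has variance at most $n$, because the exclusion indicators are negatively correlated. Since $\rho\ge1/4$, we get $\|Q-\langle r_1,r_2\rangle\|_2=O(n^{-1/2})$. The same argument applies to $Q'$. Therefore
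$$\mathbb E(\sigma_{\rm o}-\sigma)^2\le\|\zeta^{\rm o}-\zeta_1\|_2^2=O(1/n).$$
If $n\sigma^2\to\infty$ in probability, then $\sigma_{\rm o}/\sigma\to1$ in probability. Since $\rho\to e^{-1}$, the last assertion follows. ∎

## Appendix E. Background results

**Lemma E.1** (Heyde and Brown, 1970). *Let $M_1,\dots,M_t$ be martingale differences with finite fourth moments. Let $\Gamma$ be the sum of their conditional variances, and suppose that $s^2=\mathbb E\Gamma>0$. Then, for an absolute constant $C$,*
$$\sup_x\Big|\mathbb P\Big(\sum_iM_i\le sx\Big)-\Phi(x)\Big|\le C\bigg(\frac{\sum_i\mathbb EM_i^4+\operatorname{var}\Gamma}{s^4}\bigg)^{1/5}.$$

**Lemma E.2** (Tsybakov, 2009, Section 2.4). *For probability measures $P$ and $Q$,*
$$\int\min(dP,dQ)\ge\tfrac12e^{-\mathrm{KL}(P,Q)},\qquad \mathrm{KL}(P,Q)\le\chi^2(P,Q).$$
*The divergence $\mathrm{KL}$ is additive over products.*

**Lemma E.3** (van der Vaart, 1998, Theorems 23.4 and 23.5). *Let $\bar V_m$ be the mean of $m$ i.i.d. vectors with mean $\mu$ and finite covariance matrix $\Omega$, and let $\bar V_m^*$ be its bootstrap version. If $\psi$ is continuously differentiable near $\mu$, then the conditional law of $\sqrt m\,(\psi(\bar V_m^*)-\psi(\bar V_m))$ converges almost surely to $N\big(0,\nabla\psi(\mu)^\top\Omega\,\nabla\psi(\mu)\big)$.*
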